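# PENALIZED LIKELIHOOD HAZARD ESTIMATION: DEPENDENT DATA AND ROUGH HAZARDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gu (1996) obtained convergence rates for a penalized likelihood estimate of the log hazard and for a computable version of it. We prove a finite sample oracle inequality for both estimates that allows dependent items, arbitrary predictable censoring and covariates, and a true hazard that is only approximated by the model. The losses are weighted by the observed exposure, and no bound on the estimates is assumed. The inequality requires a bounded kernel, a design that identifies the unpenalized terms, and either a smoothing parameter $\lambda\ge C\log n/n$ or a sup norm entropy bound. The computable version also needs an interpolation condition, which is automatic for a correct model. For small $\lambda$ the Kullback-Leibler bound carries an extra term. Examples show that neither this term nor the power of $n$ in the restriction on $\lambda$ can be improved in general. For independent data and Gu's population losses, we show that his fourth moment condition and his lower limit on $\lambda$ can be deleted when his other assumptions are kept.

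*Key words and phrases:* Convergence rate, counting process, Hellinger distance, Kullback-Leibler divergence, oracle inequality, sequential censoring, smoothing.

## 1. Introduction

A follow-up study records when each of $n$ items was at risk, which covariate values it carried, and when it failed. A penalized likelihood estimate $\hat\eta$ of the log hazard $\eta_0$ minimizes $L(\eta)+\lambda J(\eta)/2$ over a Hilbert space $\mathcal H$, where $L$ is the minus log likelihood and $J$ is a quadratic penalty. Building on Antoniadis (1989) and Cox and O'Sullivan (1990), Gu (1996) studied $\hat\eta$ and a computable version $\hat\eta_n$ with knots at the failures. His Theorems 4.3 and 4.6 state that both satisfy

$$(V+\lambda J)(\eta-\eta_0)+\mathrm{SKL}(\eta_0,\eta)=O_p(n^{-1}\lambda^{-1/r}+\lambda).\tag{1.1}$$

Here $V$ is a weighted mean square, SKL is a symmetrized Kullback-Leibler divergence, and $r$ is the growth exponent of the eigenvalues of $J$.

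Five hypotheses are used besides the eigenvalue condition: the items are independent and identically distributed (i.i.d.); $\eta_0\in\mathcal H$; the estimates stay uniformly within a constant of $\eta_0$; the eigenfunctions have bounded fourth moments; and $n\lambda^{2/r}\to\infty$. The first excludes type II censoring and response-adaptive allocation. For spline models, the second excludes hazards with a jump and, on an interval starting at zero, all nonexponential Weibull hazards.

Later work on i.i.d. data has mostly kept the estimate in a region where the likelihood is nearly quadratic. Du and Gu (2006) and Gu (2013, Chapter 9) use fewer knots, and the latter obtains the bias $\lambda^p$, $p\in[1,2]$, under conditions of the same kind. Huang and Su (2021) treat penalized splines under conditions that give uniform consistency. Marteau-Ferey, Ostrovskii, Bach and Rudi (2019) and Underwood et al. (2025) give finite sample bounds for self-concordant losses and for partial likelihood, with the target in $\mathcal H$. In regression, targets outside $\mathcal H$ are handled by clipping (Steinwart, Hush and Scovel (2009)) or by an embedding condition (Kalogridis (2026)).

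For dependent data the closest work is van de Geer (1995), who obtains Hellinger rates for maximum likelihood over classes of intensities that satisfy entropy conditions. Akhavan, Shidani, Ayoub and Janz (2025) and Metelli, Drago and Mussi (2025) treat kernel generalized linear models under sequential designs, with bounded noise and a target in $\mathcal H$. The regret bounds of Akhavan et al. take $n\lambda$ at least of the order of a log determinant. In the present scale this corresponds to $\lambda\gtrsim n^{-r/(r+1)}$, where the estimate is bounded.

In this article the five hypotheses are removed together, for losses weighted by the observed exposure. We assume instead a bounded kernel, identifiability of the unpenalized terms, and either $\lambda\ge C\log n/n$ or an entropy bound. Theorem 4.1 then bounds the Hellinger distance and two Kullback-Leibler divergences by the error of any good approximation to $\eta_0$ plus a complexity term. For a correct model and $n\lambda^{1/r}\to\infty$, the symmetrized divergence of both estimates is

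$$O_p\{\epsilon_n+n^{-1}(\epsilon_n/\lambda)^{1/2}\},\qquad \epsilon_n=n^{-1}\lambda^{-1/r}+\lambda,$$

provided the log determinant of the design is $O_p(\lambda^{-1/r})$ and the number of events is $O_p(n)$. The second term is $O(\epsilon_n)$ when $n\lambda^{1-1/r}\ge1$, and Proposition 5.2 shows that it cannot be dropped in general. Theorem 4.3 returns to i.i.d. data and contains (1.1), without the fourth moment condition and without a lower limit on $\lambda$.

Several tools are borrowed. Gaussian mixtures of exponential martingales come from de la Peña, Klass and Lai (2004) and Abbasi-Yadkori, Pál and Szepesvári (2011). Seeger, Kakade and Foster (2008) and Clerico, Flynn, Kotłowski and Neu (2025) bound such mixtures by a determinant when the curvature is bounded. Weighted nets follow Barron and Cover (1991), random perturbation follows Langford and Shawe-Taylor (2002), and localization by convexity is standard (van de Geer (2000)). Here the mixture is applied to bounded nonlinear functions of $\eta-\eta_0$, and the two tails of $\eta-\eta_0$ are treated separately.

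Section 2 sets out the model, the losses and the assumptions, and Section 3 introduces four examples. Section 4 develops the theory. Section 5 returns to the examples for rates and lower bounds, and Section 6 notes the limits of the results.

## 2. Formulation and Preliminaries

### 2.1. Penalized likelihood estimation

Let $N_1,\dots,N_n$, $n\ge2$, be counting processes on $[0,\infty)$ without simultaneous jumps, with intensities $Y_i(t)\alpha_i(t)$ in some filtration. The at-risk indicators $Y_i$ and the hazards $\alpha_i\ge0$ are predictable. While at risk, item $i$ occupies a predictable position $z_i(t)$ in a domain $\mathcal Z$; the usual choice is $z_i(t)=(t,U_i)$ for a covariate $U_i$. Define three random measures by

$$\int k\,dN=\frac1n\sum_i\int k_i\,dN_i,\qquad \int k\,d\mu=\frac1n\sum_i\int k_iY_i\,dt,\qquad d\Lambda=\alpha\,d\mu .$$

They are assumed finite almost surely. Write $w$ for the total mass of $N+\Lambda$. If each item fails at most once, $Ew\le2$.

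A function $\eta$ on $\mathcal Z$ is identified with the process $\eta(z_i(t))$. Put $\eta_0=\log\alpha\in[-\infty,\infty)$. This need not be a function of $z_i(t)$. We write $\eta_0\in\mathcal H$ when it is given by a fixed element of $\mathcal H$.

Let $\mathcal H$ be a separable reproducing kernel Hilbert space of measurable functions on $\mathcal Z$, with norm $\|\cdot\|$. Let $J_\perp$ be a finite dimensional subspace, and $J(\eta)$ the squared norm of the component of $\eta$ in $\mathcal H\ominus J_\perp$. Set

$$L(\eta)=-\int\eta\,dN+\int e^\eta d\mu,\qquad \ell(\eta)=L(\eta)-L(\eta_0),\qquad Q(\eta)=\ell(\eta)+\frac\lambda2J(\eta),$$

with $0<\lambda\le1$. The estimate $\hat\eta$ minimizes the convex functional $Q$ over $\mathcal H$.

The estimate $\hat\eta_n$ minimizes $Q$ over $\mathcal H_n$, the span of $J_\perp$ and the functions $R_J(z,\cdot)$, where $R_J$ is the kernel of $\mathcal H\ominus J_\perp$ and $z$ runs over the positions of the observed events. Let $P$ be the orthogonal projection onto $\mathcal H_n$. For $f\in\mathcal H$, the function $h=f-Pf$ vanishes at every event, and $\|h\|^2=J(h)=J(f)-J(Pf)$.

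### 2.2. Martingale structure

For a real predictable $k$ with $\int e^kd\Lambda<\infty$ almost surely, let $\Phi(k)=\int k\,dN-\int(e^k-1)d\Lambda$. Then

$$E\exp\{n\Phi(k)\}\le1,\tag{2.1}$$

because $\exp\{n\Phi(k)\}$ is the final value of a nonnegative local martingale started at one. For predictable $k\ge0$ and $a,a'>0$, Lenglart's inequality gives $\mathrm{Prob}(\int k\,dN\ge a)\le a'/a+\mathrm{Prob}(\int k\,d\Lambda\ge a')$. See Andersen, Borgan, Gill and Keiding (1993, Chapter II). Almost surely, neither $N$ nor $\Lambda$ charges $\{\alpha=0\}$.

The losses are

$$K(\xi,\eta)=\int\{e^\xi(\xi-\eta)-e^\xi+e^\eta\}d\mu,\qquad H(\xi,\eta)=\int(e^{\xi/2}-e^{\eta/2})^2d\mu,$$

and $\mathrm{SKL}_n(\eta_0,\eta)=K(\eta_0,\eta)+K(\eta,\eta_0)$. Abbreviate $H(\eta_0,\eta)$ to $H(\eta)$. The integrand of $H$ never exceeds that of $K$. Also,

$$K(\eta,f')\le C_B\{K(\eta,f)+H(f,f')\}\qquad\text{if }|f-f'|\le B.\tag{2.2}$$

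To check (2.2), compare integrands. Where $\eta-f\le B+2$, that of $K(\eta,f')$ is at most a constant times that of $H(\eta,f')$, and the triangle inequality applies. Elsewhere it is at most $2e^\eta(\eta-f)$, while that of $K(\eta,f)$ is at least $e^\eta(\eta-f)/2$.

By the *i.i.d. setting* we mean that of Gu (1996): i.i.d. left-truncated and right-censored life times, independent censoring, and $z_i(t)=(t,U_i)$. There the measure $\nu$ on $\mathcal Z$ given by $\int k\,d\nu=E\int k\,dN=E\int k\,d\Lambda$ defines the population losses

$$V(g)=\int g^2d\nu,\qquad \mathrm{SKL}(\eta_0,\eta_0+g)=\int g(e^g-1)d\nu .$$

### 2.3. Smoothness assumptions

Gu's Assumptions A.1 and A.2 provide functions $\phi_j$ that diagonalize $V$ and $J$, with $V(\phi_j)=1$ and $J(\phi_j)=\rho_j\ge cj^r$ for large $j$, where $r>1$. His A.3, in the form used for Theorem 4.6, implies that $\hat\eta$, $P\hat\eta$ and $\hat\eta_n$ are uniformly within a constant of $\eta_0$. His A.4 bounds fourth moments of the $\phi_j$. A general design has no $V$, and we use the following conditions on the space.

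**Assumption B.1.** $\sup|\eta|\le\kappa\|\eta\|$ for all $\eta\in\mathcal H$.

**Assumption B.2.** For some $r>1$, $r\ne2$, and every $\epsilon>0$, the unit ball of $\mathcal H$ is covered by at most $\exp(A\epsilon^{-2/r})$ sup norm balls of radius $\epsilon$ with centers in $\mathcal H$.

The value $r=2$ is excluded to avoid a logarithm; it can be replaced by any smaller value above one. Two cases are treated, with $C_0$ a sufficiently large constant.

- *Case (a).* B.1 holds and $\lambda\ge C_0\log n/n$.
- *Case (b).* B.1 and B.2 hold, and $\lambda\in(0,1]$ is arbitrary.

Define the operator $G$ on $\mathcal H$ by $\langle\eta,G\eta\rangle=\int\eta^2d(N+\Lambda)$, and let $D(\lambda)=\log\det(I+G/\lambda)$. Under B.2, whatever the design,

$$D(\lambda)\le C(w/\lambda)^{1/r}.\tag{2.3}$$

Indeed, if $\gamma_j$ is the $j$th eigenvalue of $G$, the image of the unit ball in $L_2(N+\Lambda)$ contains a $j$-dimensional ball of radius $\gamma_j^{1/2}$. Covering this by balls of half the radius takes at least $2^j$ of them. So $j\log2\le A(\gamma_j/4w)^{-1/r}$, and (2.3) follows from $\gamma_j\le Cwj^{-r}$.

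For $x\ge1$ put

$$\Delta(\lambda)=n^{-1}\{D(\lambda)+\log\log(3/\lambda)+x+w\}.$$

Let $\bar\Delta(\lambda)=\Delta(\lambda)$ in case (a), and $\bar\Delta(\lambda)=\Delta(\lambda)+n^{-1}(n\lambda)^{-1/(r-1)}$ in case (b). The added term is at most $n^{-1}\lambda^{-1/r}$ when $n\lambda^{1/r}\ge1$.

The data must identify the unpenalized terms. For $b\ge1$, let $\Omega_b$ be the event that

$$\mu\{|\eta_0|\le b,\ |\eta_\perp|\ge1/b\}\ge1/b\qquad\text{for every }\eta_\perp\in J_\perp\text{ of norm one}.$$

This is no restriction if $J_\perp=\{0\}$. Under B.1, on $\Omega_b$,

$$H(\eta)\le h_b:=e^{-b}/(3b)\quad\text{implies}\quad\|\eta\|^2\le C_b\{1+J(\eta)\}.\tag{2.4}$$

For if the $J_\perp$ component of $\eta$ has norm above $b\{\kappa J(\eta)^{1/2}+b+2\}$, then $|\eta-\eta_0|\ge2$ and $\eta_0\ge-b$ on a set of $\mu$-measure at least $1/b$. This gives $H(\eta)\ge e^{-b}(1-e^{-1})^2/b>h_b$.

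## 3. Examples

The first two examples are spline models from Gu (1996), now with an arbitrary predictable design. The other two serve for lower bounds.

**Example 1.** *Cubic splines.* Let $z_i(t)=t\in[0,1]$, let the items share a hazard $\alpha(t)$, and take $J(\eta)=\int_0^1\ddot\eta^2$. B.1 holds, and B.2 holds with $r=4$ (Birman and Solomjak (1967)). Suppose that a fixed positive fraction of the items is at risk throughout each of two fixed disjoint closed intervals on which $\eta_0$ is bounded. Then $\Omega_b$ occurs for some fixed $b$.

**Example 2.** *Tensor-product cubic splines.* Let $\mathcal Z=[0,1]^d$, representing time and $d-1$ covariates, and let $\mathcal H$ be the tensor product of $d$ copies of the space in Example 1. B.1 holds. So does B.2 for any $r\in(2,4)$, since the $j$th sup norm entropy number is at most $j^{-2}$ times a power of $\log j$ (Dũng, Temlyakov and Ullrich (2018, Chapter 6)).

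The determinant has a sharper bound than (2.3). Reflection in each coordinate extends $\mathcal H$ boundedly into the corresponding periodic space on a larger cube. That space has an orthonormal trigonometric basis whose squared sup norms are at most $C\prod_l(1+|j_l|)^{-4}$, $j\in\mathbb Z^d$. Hadamard's inequality gives, when $w=O_p(1)$ and $\lambda\to0$,

$$D(\lambda)\le\sum_j\log\Big\{1+\frac{Cw}{\lambda\prod_l(1+|j_l|)^4}\Big\}=O_p\{\lambda^{-1/4}\log^{d-1}(1/\lambda)\}.\tag{3.1}$$

**Example 3.** *Rare covariate values.* Fix $r>2$ and $a>1$. The items are i.i.d., with unit hazard, no truncation and censoring at time 1. The covariate takes each of the values $(j,0)$ and $(j,1)$, $j\ge1$, with probability proportional to $j^{-r}$. For $\theta\in\ell_2$ let

$$\eta(t,(j,0))=\theta_j,\qquad \eta(t,(j,1))=c_j\theta_j,\qquad c_j=j^{-r(a-1)/2},$$

and $J(\eta)=\sum\theta_j^2$. Then $\eta_0=0$ and $\rho_j\asymp j^r$, so A.1, A.2 and B.1 hold.

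**Example 4.** *Two-stage censoring.* Fix $r>2$. The covariate values are $*$ and the pairs $(l,j)$ with $l\ge1$ and $1\le j\le2^l$. For $\theta\in\ell_2$ let

$$\eta(t,*)=\theta_0,\qquad\eta(t,(l,j))=2^{-l(r-1)/2}(\theta_{lj}+2^{-l/2}\theta_0),$$

and let $J(\eta)$ be the squared norm of $\theta$. B.1 is clear. Up to a rank one term, $\theta\mapsto\eta$ is a diagonal map from $\ell_2$ to $\ell_\infty$ with $i$th entry $O(i^{-(r-1)/2})$. Such a map has entropy numbers $O(i^{-r/2})$ (Carl (1981)), so B.2 holds. The design is given in Section 5.

## 4. Asymptotic Theory

### 4.1. Bounded integrands

Call a function on the line *admissible* if it is bounded and has two bounded continuous derivatives. The first lemma uses neither B.1 nor B.2.

**Lemma 4.1.** *Let $\psi$ be admissible, $\delta>0$, and $\xi$ predictable with values in $[-\infty,\infty)$. Read $\psi(\eta-\xi)$ as zero where $\xi=-\infty$. There is $C=C(\psi,\delta)$ such that, with probability at least $1-e^{-x}$,*

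$$\Phi(\psi(\eta-\xi))\le\delta\lambda\|\eta\|^2+C\Delta(\lambda)\qquad\text{for all }\eta\in\mathcal H,\ \lambda\in(0,1].$$

**Proof.** Write $F(\eta)$ for the left side, and let $a$ bound the absolute second derivatives of $\psi$ and $e^\psi$. Then

$$\tfrac12\{F(\eta+v)+F(\eta-v)\}\ge F(\eta)-\tfrac a2\langle v,Gv\rangle .$$

Fix $\beta,y>0$ and a finite dimensional subspace $\mathcal E$ of $\mathcal H$. Let $\Pi$ be the centered normal law on $\mathcal E$ with covariance $(n\beta)^{-1}I$. By (2.1) and Markov's inequality, $\int e^{nF}d\Pi\le e^y$ with probability at least $1-e^{-y}$.

For $\eta\in\mathcal E$, write the variable of integration as $\eta+v$, and average the integrand over $v$ and $-v$. Convexity of the exponential and a Gaussian integral give

$$\int e^{nF}d\Pi\ge\exp\{nF(\eta)-n\beta\|\eta\|^2/2\}\det(I+aG/\beta)^{-1/2}.$$

Here we used that compressing $G$ to $\mathcal E$ can only reduce the determinant. Thus, with probability at least $1-e^{-y}$, all $\eta\in\mathcal E$ satisfy

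$$nF(\eta)\le n\beta\|\eta\|^2/2+\tfrac12\log\det(I+aG/\beta)+y.\tag{4.1}$$

Let $\mathcal E$ increase along an orthonormal basis. The events (4.1) decrease, and $F$ is continuous by dominated convergence. So (4.1) holds on all of $\mathcal H$ with the same probability bound.

Take $\beta=2\delta2^{-j}$ and $y=x+2\log(j+2)$ for $j=0,1,\dots$. The exceptional probabilities sum to less than $e^{-x}$. Given $\lambda$, use the $j$ with $2^{-j}\le\lambda<2^{1-j}$. The determinant term is then at most $\max(1,a/\delta)D(\lambda)$, and $\log(j+2)\le C+\log\log(3/\lambda)$. ∎

### 4.2. Unbounded integrands

For $y\ge0$ define the cost $\pi(y)=\kappa^2\log(2en)y^2$ in case (a), and $\pi(y)=C(1+y^{2/r})$ in case (b), with $C$ large depending on $A$ and $r$. For any $\delta>0$,

$$\pi(y)/n\le\delta\lambda y^2+C_\delta\bar\Delta(\lambda).\tag{4.2}$$

In case (a) this holds once $C_0$ is large in terms of $\kappa$ and $\delta$. In case (b) it is Young's inequality.

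**Lemma 4.2.** *In either case, with probability at least $1-2e^{-x}$, all $\eta,v\in\mathcal H$ satisfy*

$$\int(\eta-\eta_0-6)_+dN\le H(\eta)/20+n^{-1}\{\pi(\|\eta\|)+x+w\},\tag{4.3}$$

$$\Lambda\{v\ge3\}\le2N\{v\ge1\}+2n^{-1}\{\pi(\|v\|)+x+w\}.\tag{4.4}$$

**Proof.** We construct a law $\Pi$ for a random function $\tilde v$, and for each $v\in\mathcal H$ a law $\Pi_v$ with two properties. Its relative entropy with respect to $\Pi$ is at most $\pi(\|v\|)$. Under $\Pi_v$, at each point of $\mathcal Z$, the difference $\zeta=\tilde v-v$ satisfies

$$E\,e^{|\zeta|}I_{[|\zeta|>1]}\le1/n.\tag{4.5}$$

In case (b), for each integer $m\ge1$, cover $\{\|v\|\le m\}$ by at most $\exp(Am^{2/r})$ sup norm balls of radius one. Let $\Pi$ spread mass $1/\{m(m+1)\}$ evenly over their centers. Let $\Pi_v$ be the point mass at a center within distance one of $v$, taken from the cover with $m=\max(1,\lceil\|v\|\rceil)$.

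In case (a), take an orthonormal basis $e_j$ and let $\tilde v=\sum v_je_j$, set to zero where the series diverges. The $v_j$ are independent normal variables with variance $\{2\kappa^2\log(2en)\}^{-1}$. Their means are zero under $\Pi$ and $\langle v,e_j\rangle$ under $\Pi_v$. The relative entropy is $\pi(\|v\|)$. At each point, $\zeta$ is centered normal with variance at most $1/u$, where $u=2\log(2en)$. The left side of (4.5) is therefore at most $e^{1-u}Ee^{u|\zeta|}\le2e^{1-u/2}=1/n$.

Let $k(\tilde v)$ be either $(\tilde v-\eta_0-5)_+I_{[\alpha>0]}$ or $-I_{[\tilde v\ge2]}$. By Fubini's theorem, (2.1) applies for $\Pi$-almost every $\tilde v$. Hence $\int e^{n\Phi(k)}d\Pi\le e^x$ with probability at least $1-e^{-x}$. On this event the variational inequality for relative entropy gives

$$\int\Phi(k)\,d\Pi_v\le n^{-1}\{\pi(\|v\|)+x\}\qquad\text{for all }v.\tag{4.6}$$

For the first $k$, take $v=\eta$ and write $g=\eta-\eta_0$. By (4.5), the $\Pi_v$-mean of $k$ is at least $(g-6)_+-1/n$. The $\Pi_v$-mean of $e^k-1$ is at most

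$$e^{g-4}I_{[g>4]}+e^{g-5}/n\le(e^{g/2}-1)^2/20+1/n .$$

The last step uses $e^{-4}(1-e^{-2})^{-2}<0.025$, $e^g\le2(e^{g/2}-1)^2+2$ and $2e^{-5}<0.014$. Substitution in (4.6) gives (4.3).

For the second $k$, $\Phi(k)=(1-e^{-1})\Lambda\{\tilde v\ge2\}-N\{\tilde v\ge2\}$. By (4.5), the $\Pi_v$-mean of $I_{[\tilde v\ge2]}$ lies between $I_{[v\ge3]}-1/n$ and $I_{[v\ge1]}+1/n$. This gives (4.4). ∎

The two lemmas yield a lower bound for the likelihood on the whole space. Fix an odd, nondecreasing, admissible $\chi$ with $\chi(y)=y$ on $[0,6]$ and $\chi(y)\le\min(y,7)$ for $y\ge0$. With $g=\eta-\eta_0$,

$$g\le\chi(g)+(g-6)_+-(-g-7)_+ .$$

Apply Lemma 4.1 with $\psi=\chi/2$, $\xi=\eta_0$ and $\delta/4$ in place of $\delta$. It gives

$$\begin{aligned}\ell(\eta)\ge{}&\int\{e^g-2e^{\chi(g)/2}+1\}d\Lambda+\int_{\alpha=0}e^\eta d\mu\\&-\int(g-6)_+dN+\int(-g-7)_+dN-\tfrac\delta2\lambda\|\eta\|^2-C\Delta(\lambda).\end{aligned}$$

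The first integrand is at least $(e^{g/2}-1)^2$ if $g\ge-6$, and at least $1-2e^{-3}>0.9$ otherwise. The first two terms thus total at least $0.9H(\eta)$.

Write the third term as $-S=S-2S$, and bound $2S$ by (4.3) and (4.2). Put $T(\eta)=\int(|\eta-\eta_0|-7)_+dN$. Outside an event of probability $3e^{-x}$, for all $\eta$ and all $\lambda$ allowed by the case,

$$\ell(\eta)\ge H(\eta)/2+T(\eta)-\delta\lambda\|\eta\|^2-C\bar\Delta(\lambda).\tag{4.7}$$

### 4.3. Semiparametric adaptive estimate

The next lemma compares $f$ with $Pf$. It also uses neither B.1 nor B.2.

**Lemma 4.3.** *Fix $B$. There is $C=C(B)$ such that, with probability at least $1-2e^{-x}$, all $\lambda\in(0,1]$ and all $f\in\mathcal H$ with $H(f)<\infty$ and $\sup|f-Pf|\le B$ satisfy*

$$Q(Pf)\le Q(f)+C\{H(f)+\Delta(\lambda)\},\qquad H(Pf)\le C\{H(f)+\lambda J(f)+\Delta(\lambda)\}.$$

**Proof.** Let $h=f-Pf$. Choose admissible $\omega_1,\omega_2$ that equal $e^{-y}-1$ and $(e^{-y}-1)^2$ on $[-B,B]$. For $\theta>0$ small enough, $\psi_j=\log(1-\theta\omega_j)$ is admissible and $\psi_j(0)=0$. Since $h$ vanishes at the events, $\Phi(\psi_j(h))=\theta\int\omega_j(h)d\Lambda$. Lemma 4.1 with $\xi=0$ and $\delta=\theta/4$ gives

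$$\int\omega_j(h)d\Lambda\le\lambda J(h)/4+C\Delta(\lambda),\qquad j=1,2.\tag{4.8}$$

Write $e^{f/2}=\alpha^{1/2}+u$, so that $\int u^2d\mu=H(f)$. Using $2\omega_1\alpha^{1/2}u\le\omega_2\alpha+u^2$,

$$L(Pf)-L(f)=\int\omega_1(h)e^fd\mu\le\int(\omega_1+\omega_2)(h)\,d\Lambda+e^BH(f).$$

The penalty drops by $\lambda J(h)/2$, so (4.8) gives the first claim.

Next, $e^{Pf/2}-\alpha^{1/2}=e^{-h/2}u+\alpha^{1/2}(e^{-h/2}-1)$. Hence $H(Pf)\le2e^BH(f)+2\int\omega_2(h)d\Lambda$, and (4.8) gives the second claim. ∎

### 4.4. Convergence rates

For $f\in\mathcal H$ define

$$\Gamma=\Gamma(f,\lambda)=\ell(f)_++K(\eta_0,f)+\lambda\{1+J(f)\}+\bar\Delta(\lambda).$$

When $\eta_0\in\mathcal H$, the choice $f=\eta_0$ removes the first two terms.

**Theorem 4.1.** *Consider case (a) or (b), and fix $b\ge1$ and $B\ge0$. There are positive constants $c,C,C_0$, depending only on $\kappa,b,B$ and, in case (b), on $A,r$, with the following property. For $n\ge2$ and $x\ge1$, on $\Omega_b$ and outside an event of probability at most $5e^{-x}$, the statements below hold simultaneously for all allowed $\lambda$ and all $f\in\mathcal H$ with $\Gamma\le c$.*

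*(i) $Q$ has a minimizer over $\mathcal H$, and every minimizer $\eta$ satisfies*

$$H(\eta)+K(\eta,f)+\lambda\|\eta\|^2\le C\Gamma,\tag{4.9}$$

$$K(\eta_0,\eta)\le C\Big\{\Gamma+\frac{x+w}{n}\Big(\frac\Gamma\lambda\Big)^{1/2}\Big\}.\tag{4.10}$$

*(ii) If $\sup|f-Pf|\le B$, the same is true over $\mathcal H_n$.*

**Proof.** Work on the event where (4.4), (4.7) and Lemma 4.3 hold, with $\delta=1/(4C_b)$ in (4.7). By (2.4), there is $c_1>0$ such that

$$c_1\{H(\eta)+T(\eta)+\lambda\|\eta\|^2\}\le Q(\eta)+C\{\lambda+\bar\Delta(\lambda)\}\qquad\text{if }H(\eta)\le h_b.\tag{4.11}$$

Let $(\mathcal S,f^*)$ be $(\mathcal H,f)$ for (i) and $(\mathcal H_n,Pf)$ for (ii). Since $H(f)\le K(\eta_0,f)$, Lemma 4.3 shows that $Q(f^*)$ and $H(f^*)$ are at most $C_1\Gamma$.

*Existence.* The set $\mathcal C=\{\eta\in\mathcal S:Q(\eta)\le C_1\Gamma\}$ is closed and convex, and contains $f^*$. By (4.11), each of its members with $H(\eta)\le h_b$ satisfies

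$$H(\eta)+T(\eta)+\lambda\|\eta\|^2\le C_2\Gamma,\qquad Q(\eta)\ge-C_2\Gamma.\tag{4.12}$$

Choose $c$ so that $\max(1,C_1,C_2)c<h_b$. If a member of $\mathcal C$ had $H>h_b$, the segment joining it to $f^*$ would contain a member with $H=h_b$, contrary to (4.12). So (4.12) holds throughout $\mathcal C$, which is therefore bounded. The continuous convex functional $Q$ attains its minimum on $\mathcal C$, hence on $\mathcal S$.

*The bound (4.9).* At a minimizer $\eta$, the derivative of $Q$ in the direction $f^*-\eta$ is zero. Consequently

$$K(\eta,f^*)+\lambda J(f^*-\eta)/2=Q(f^*)-Q(\eta)\le(C_1+C_2)\Gamma .$$

With (4.12) this proves (4.9) in (i). In (ii), apply (2.2) and $H(Pf,f)\le2H(Pf)+2H(f)$.

*The bound (4.10).* Put $g=\eta-\eta_0$, $g_f=f-\eta_0$ and $h=f-\eta$, so that $-g=h-g_f$. On $\{\alpha>0\}$,

$$e^g-1-g\le C(e^{g/2}-1)^2+(-g-43)_+,\qquad(-g-43)_+\le(h-42)_++(e^{g_f}-1-g_f).$$

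On $\{\alpha=0\}$ the integrands of $K(\eta_0,\eta)$ and $H(\eta)$ agree. Therefore

$$K(\eta_0,\eta)\le CH(\eta)+K(\eta_0,f)+\int(h-42)_+d\Lambda.\tag{4.13}$$

Apply (4.4) to $v=h/t$ and integrate over $14\le t\le\kappa\|h\|$. For larger $t$ the left side of (4.4) is zero. This gives

$$\frac13\int(h-42)_+d\Lambda\le2\int(h-14)_+dN+\frac2n\int_{14}^{14\vee\kappa\|h\|}\{\pi(\|h\|/t)+x+w\}dt.\tag{4.14}$$

The first integral on the right is at most $T(\eta)+T(f)$. By (4.12), and by (4.11) applied to $f$, both $T(\eta)+T(f)$ and $\lambda\|h\|^2$ are at most $C\Gamma$.

The integral of $\pi(\|h\|/t)$ is at most $\pi(\|h\|)$ in case (a). In case (b) it is at most $C(\|h\|+\|h\|^{2/r})$, because $r\ne2$. By (4.2), the right side of (4.14) is thus at most $C\{\Gamma+(x+w)\|h\|/n\}$. Insert this and $\|h\|\le C(\Gamma/\lambda)^{1/2}$ into (4.13). ∎

To pass to rates, we bound $\ell(f)$ for a nonrandom $f$. Let $k=\min(-g_f,1)$ on $\{\alpha>0\}$ and $k=0$ elsewhere. Then

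$$\ell(f)=\Phi(k)+\int(-g_f-1)_+dN+\int(e^k+e^{g_f}-2)d\Lambda+\int_{\alpha=0}e^fd\mu .$$

The last two terms total at most $CK(\eta_0,f)$. The second has compensator at most $K(\eta_0,f)$. By (2.1) and Lenglart's inequality, $K(\eta_0,f_n)=O_p(a_n)$ implies $\ell(f_n)_+=O_p(a_n+1/n)$. Theorem 4.1, with $x$ large and fixed, now gives the following.

**Theorem 4.2.** *Assume B.1, $w=O_p(1)$, and $\mathrm{Prob}(\Omega_b)\to1$ for some $b$. Let $r>1$, $\lambda\to0$ and $n\lambda^{1/r}\to\infty$. Assume either B.2 with this $r$, or $n\lambda/\log n\to\infty$ and $D(\lambda)=O_p(\lambda^{-1/r})$. Suppose that nonrandom $f_n\in\mathcal H$ satisfy*

$$K(\eta_0,f_n)+\lambda J(f_n)=O_p(\lambda^p)$$

*for some $p\in(0,1]$, and put $\epsilon_n=n^{-1}\lambda^{-1/r}+\lambda^p$. Then $\hat\eta$ exists with probability tending to one, and*

$$H(\hat\eta)+K(\hat\eta,f_n)+\lambda\|\hat\eta\|^2=O_p(\epsilon_n),\qquad K(\eta_0,\hat\eta)=O_p\{\epsilon_n+n^{-1}(\epsilon_n/\lambda)^{1/2}\}.$$

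*The same holds for $\hat\eta_n$ if $\sup|f_n-Pf_n|=O_p(1)$. If $\eta_0\in\mathcal H$, then with $p=1$ both estimates satisfy $\lambda J(\eta-\eta_0)=O_p(\epsilon_n)$ and*

$$\mathrm{SKL}_n(\eta_0,\eta)=O_p\{\epsilon_n+n^{-1}(\epsilon_n/\lambda)^{1/2}\}.\tag{4.15}$$

For the last assertion, take $f_n=\eta_0$ and note that $\sup|\eta_0-P\eta_0|\le\kappa\|\eta_0\|$. The second term in (4.15) is $O(\epsilon_n)$ whenever $n\lambda^{1-1/r}\ge1$. This covers case (a), and also the whole range of $\lambda$ in Theorem 4.2 if $r<2$.

### 4.5. Independent observations

Consider the i.i.d. setting, with $\mathcal Z$ the set where the at-risk probability is positive. Assume A.1, A.2 and $\eta_0\in\mathcal H$. As in Gu's eigenfunction expansion, $V$ is finite on $\mathcal H$ and positive definite on $J_\perp$. The closed graph theorem gives $V\le C\|\cdot\|^2$, and it follows that $V+J$ is equivalent to $\|\cdot\|^2$. The eigenvalues of $V$ relative to $\|\cdot\|^2$ are therefore $\gamma_j=O(j^{-r})$.

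Since each item fails at most once, a bounded nonrandom $k$ satisfies

$$E\exp\Big(n\int k\,dN\Big)=\Big\{1+\int(e^k-1)d\nu\Big\}^n\le\exp\Big\{n\int(e^k-1)d\nu\Big\}.$$

So (2.1), and with it Lemma 4.1 for nonrandom $\xi$, also holds with $\nu$ in place of $\Lambda$. To cover both versions, define $G$ in this subsection from $N+\Lambda+\nu$. Hadamard's and Jensen's inequalities give $ED(\lambda)\le\sum_j\log(1+3\gamma_j/\lambda)=O(\lambda^{-1/r})$. Thus $\Delta(\lambda)=O_p(n^{-1}\lambda^{-1/r})$ for fixed $x$.

Fix $B$ and consider $g\in\mathcal H$ with $\sup|g|\le B$. Apply Lemma 4.1 with $\xi=0$ to admissible functions equal to $y/2$, $y^2$ and $-y^2$ on $[-B,B]$, using $\nu$ for the last. With $\mathcal R=\delta\lambda\|g\|^2+C\Delta(\lambda)$, the results are

$$\ell(\eta_0+g)\ge H(\eta_0+g)-2\mathcal R,\qquad\int g^2dN\le C_BH(\eta_0+g)+\mathcal R,\qquad V(g)\le C_B\Big(\int g^2dN+\mathcal R\Big),$$

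where $C_B$ does not depend on $\delta$.

Let $p=1$, or let $p\in(1,2]$ and suppose $\eta_0=\sum\eta_j\phi_j$ with $\sum\rho_j^p\eta_j^2<\infty$. The Cauchy-Schwarz inequality, with $y^2/(1+y)\le y^p$ when $p>1$, gives

$$\lambda|J(\eta_0,g)|\le C\lambda^{p/2}(V+\lambda J)^{1/2}(g).$$

Put $\epsilon_n=n^{-1}\lambda^{-1/r}+\lambda^p$. Expand $J(\eta_0+g)$, use $\|g\|^2\le C(V+J)(g)$, and choose $\delta$ small. We obtain, uniformly over $\sup|g|\le B$,

$$Q(\eta_0+g)-Q(\eta_0)\ge c_B\{H(\eta_0+g)+(V+\lambda J)(g)\}-O_p(\epsilon_n).\tag{4.16}$$

**Theorem 4.3.** *Under the assumptions of this subsection, let $\lambda\to0$ and suppose that one of the following holds.*

*(i) With probability tending to one the estimates exist, and $\sup|\eta-\eta_0|=O_p(1)$ for $\eta=\hat\eta$, $P\hat\eta$ and $\hat\eta_n$.*

*(ii) B.1 holds and $\lambda\ge cn^{-r/(r+1)}$ for some $c>0$.*

*(iii) $\sup|g|^2\le a_n(V+\lambda J)(g)$ for all $g\in\mathcal H$, where $a_n\epsilon_n\to0$.*

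*Then $\eta=\hat\eta$ and $\eta=\hat\eta_n$ satisfy $(V+\lambda J)(\eta-\eta_0)+\mathrm{SKL}(\eta_0,\eta)=O_p(\epsilon_n)$.*

**Proof.** If $\sup|g|\le B$, then $\mathrm{SKL}(\eta_0,\eta_0+g)\le e^BV(g)$. By (4.16), it suffices to show for each estimate that $\sup|\eta-\eta_0|=O_p(1)$ and $Q(\eta)\le Q(\eta_0)+O_p(\epsilon_n)$.

Under (i), $Q(\hat\eta)\le Q(\eta_0)$, so (4.16) gives $H(\hat\eta)=O_p(\epsilon_n)$. Lemma 4.3 with $f=\hat\eta$ then gives $Q(\hat\eta_n)\le Q(P\hat\eta)\le Q(\eta_0)+O_p(\epsilon_n)$.

Under (ii), $\eta_0$ is bounded. By the law of large numbers there are $c_1,c_2>0$ such that, with probability tending to one, $\mu$ has mass at most $c_2$ and $\int\eta_\perp^2d\mu\ge c_1$ for all unit $\eta_\perp\in J_\perp$. Then $\mu\{\eta_\perp^2\ge c_1/(2c_2)\}\ge c_1/(2\kappa^2)$, so $\mathrm{Prob}(\Omega_b)\to1$ for some $b$. Theorem 4.2 with $p=1$ shows that both estimates have norm $O_p(1)$. Since $\|P\hat\eta\|\le\|\hat\eta\|$, condition (i) holds.

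Under (iii), B.1 holds for some $\kappa$, and Lemma 4.3 gives $Q(P\eta_0)\le Q(\eta_0)+O_p(\epsilon_n)$. Consider the convex set on which $Q\le\max\{Q(\eta_0),Q(P\eta_0)\}$. By (4.16), its members with $\sup|\eta-\eta_0|\le1$ satisfy $\sup|\eta-\eta_0|^2\le a_nO_p(\epsilon_n)=o_p(1)$, uniformly. The segment argument of Theorem 4.1, started at $\eta_0$, shows that with probability tending to one there are no other members. The set is then bounded by (4.16), and it meets $\mathcal H_n$. So both estimates exist and belong to it. ∎

Condition (i) follows from A.3. Theorem 4.3 therefore contains Gu's Theorems 4.3 and 4.6, with A.4 and $n\lambda^{2/r}\to\infty$ deleted. Conditions (ii) and (iii) dispense with A.3 as well; (iii) is the familiar route through uniform consistency, as in Huang and Su (2021).

## 5. More on Examples

In Examples 1 and 2 we assume $w=O_p(1)$ and $\mathrm{Prob}(\Omega_b)\to1$ for some $b$.

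**Example 1.** *Cubic splines* (continued). The time marginal of $\mu$ has density at most one. So $K(\eta_0,f)$ is bounded by the same integral against Lebesgue measure, for every design.

Suppose that $\eta_0$ extends to a bounded function on the line whose second differences at step $h$ are $O(h^s)$ in $L_2$, where $0<s<2$. Let $f$ be its convolution with a smooth, even, compactly supported density at scale $h$. Both $f-\eta_0$ and $h^2\ddot f$ are weighted integrals of second differences. Hence $K(\eta_0,f)=O(h^{2s})$ and $J(f)=O(h^{2s-4})$. Theorem 4.2, with $\lambda=h^4=n^{-4/(2s+1)}$ and $p=s/2$, gives

$$H(\hat\eta)=O_p(n^{-2s/(2s+1)}).$$

This includes positive step hazards, for which $s=1/2$. If $s\ge1$, then $n\lambda^{3/4}\ge1$, and by (2.2) the same rate holds for $\mathrm{SKL}_n(\eta_0,\hat\eta)$.

Let $\tau_n$ be the longest gap left in $[0,1]$ by the event times. With at least two events, Rolle's theorem gives $\sup|f-Pf|\le C\tau_n^{3/2}J(f)^{1/2}$. If $\tau_n=O_p(\log n/n)$, these rates therefore also hold for $\hat\eta_n$ when $s>1/8$.

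For the Weibull hazard $\vartheta t^{\vartheta-1}$, let $f$ equal $\eta_0$ on $[h,1]$ and follow its tangent line on $[0,h]$. Rescaling gives $K(\eta_0,f)=O(h^\vartheta)$ and $J(f)=O(h^{-3})$, so $p=\vartheta/(\vartheta+3)$. With $\lambda=n^{-4/(4p+1)}$ we get $H(\hat\eta)=O_p(n^{-4\vartheta/(5\vartheta+3)})$ for every $\vartheta>0$, even when $\eta_0$ is unbounded.

In the i.i.d. setting, let $\eta_0\in\mathcal H$ and let $\nu$ have a density bounded away from zero. Sobolev's inequality gives condition (iii) of Theorem 4.3 with $a_n=C\lambda^{-1/4}$ when $n\lambda^{1/2}\to\infty$. So (1.1) holds on Gu's entire range without A.3 or A.4.

**Example 2.** *Tensor-product cubic splines* (continued). Let $\eta_0\in\mathcal H$ and $\lambda=(n^{-1}\log^{d-1}n)^{4/5}$. By (3.1) and case (a) of Theorem 4.1, both estimates satisfy

$$\mathrm{SKL}_n(\eta_0,\eta)=O_p\{(n^{-1}\log^{d-1}n)^{4/5}\}.$$

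This is the rate found by Lin (2000) for regression with independent data. Here it holds with sequential allocation, time-dependent covariates and recurrent events. For $d=2$ and i.i.d. data, Gu (1996) gives $n^{\epsilon-4/5}$ in the population losses, for every $\epsilon>0$.

**Example 3.** *Rare covariate values* (continued). Take $\lambda=n^{-a}$. Call an index $j\in[n^{1/r},2n^{1/r}]$ good if exactly one item has covariate $(j,0)$, exactly one has $(j,1)$, and both survive. Each such covariate value has probability of order $1/n$, so each index is good with probability bounded away from zero. Hence, with probability bounded away from zero, at least $cn^{1/r}$ indices are good.

The criterion separates over $j$. For a good $j$, the minimizer solves

$$n\lambda\theta_j+e^{\theta_j}+c_je^{c_j\theta_j}=0 .$$

Thus $y=c_j\theta_j$ satisfies $-y\ge c_j^2e^y/(n\lambda)$. Since $c_j^2\asymp n\lambda$, this forces $y\le-c$, and so $\theta_j\le-c(n\lambda)^{-1/2}$. The value $(j,0)$ then contributes at least $cn^{-1}(n\lambda)^{-1/2}$ to each of $\mathrm{SKL}_n$ and SKL. Summing over the good indices proves the following.

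**Proposition 5.1.** *In Example 3 with $\lambda=n^{-a}$, with probability bounded away from zero for large $n$, both $\mathrm{SKL}_n(\eta_0,\hat\eta)$ and $\mathrm{SKL}(\eta_0,\hat\eta)$ are at least*

$$c\,(n\lambda)^{1/r-1/2}\,(n^{-1}\lambda^{-1/r}+\lambda).$$

The factor $(n\lambda)^{1/r-1/2}$ tends to infinity. So, for general bounded kernels, the rate $n^{-1}\lambda^{-1/r}+\lambda$ does not extend from case (a) to $\lambda=n^{-a}$ for any $a>1$. For $a<r/2$, the example also shows that A.3 and A.4 cannot both be deleted from Gu's Theorem 4.3 without a substitute.

**Example 4.** *Two-stage censoring* (continued). The design makes many small biases add up in one direction, an idea used for regression by Lattimore (2023).

Let $\eta_0=0$, $n\lambda\to0$ and $n\lambda^{1/r}\to\infty$. Choose $q=2^l$ with $q\le\lambda^{-1/r}<2q$, and put $m=\lfloor(n-1)/q\rfloor$. Both $q$ and $m$ tend to infinity. Give covariate $(l,j)$ to a group of $m$ items, for each $j\le q$. Give covariate $*$ to one item, followed until failure or time 1. Any remaining items are never at risk.

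Censor group $j$ at time $1/2$ if its number of failures is then below its total time at risk, and at time 1 otherwise. Let $E_j$ be its final time at risk and $E_j+M_j$ its final number of failures. Put

$$\tau=n\lambda,\qquad a=q^{-(r-1)/2},\qquad\beta=a^2m/\tau,\qquad\beta_j=\beta E_j/m,\qquad W_j=\frac{m^{-1/2}M_j}{1+\beta_j}.$$

For large $n$, $\beta\in[1/2,2^r]$. The $W_j$ are i.i.d., with $EW_j^2\le1$.

Consider a subsequence along which $\beta$ converges, and keep the symbol $\beta$ for the limit. Let $\mathcal B$ be a Brownian motion, $v_1=1-e^{-1/2}$ and $v_2=1-e^{-1}$. By the central limit theorem, $W_j$ converges in law to the variable that equals $\mathcal B(v_1)/(1+\beta v_1)$ if $\mathcal B(v_1)<0$, and $\mathcal B(v_2)/(1+\beta v_2)$ otherwise. Its mean is

$$E\mathcal B(v_1)_+\,\{(1+\beta v_2)^{-1}-(1+\beta v_1)^{-1}\}<0 .$$

Uniform integrability gives $\limsup EW_1<0$. By Chebyshev's inequality, the average $\bar W$ is below some $-c<0$ with probability tending to one.

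The item with covariate $*$ survives with probability $e^{-1}$. On that event, with $g_j=a(\theta_{lj}+q^{-1/2}\theta_0)$, the minimizer satisfies

$$\tau\theta_{lj}=a(E_j+M_j-E_je^{g_j}),\qquad\tau\theta_0=q^{-1/2}\sum_j\tau\theta_{lj}-e^{\theta_0}.$$

Put $u_j=\tau^{1/2}\theta_{lj}$ and $u_0=(\tau/q)^{1/2}\theta_0$. The second equation gives $u_0\le q^{-1}\sum_{j\ge1}u_j$. The first, with $e^{g_j}\ge1+g_j$, gives

$$u_j\le\beta^{1/2}W_j-u_0\beta_j/(1+\beta_j).$$

Averaging over $j$ yields $(1+\bar b)u_0\le\beta^{1/2}\bar W$ for some $\bar b\in[0,1]$. Hence $\theta_0\le-c(q/\tau)^{1/2}$ when $\bar W$ is below its negative bound. Finally, $K(\eta_0,\hat\eta)\ge(|\theta_0|-1)/n$ on this event, and $q/\tau\asymp\epsilon_n/\lambda\to\infty$ for $\epsilon_n=n^{-1}\lambda^{-1/r}+\lambda$. This proves the following.

**Proposition 5.2.** *In Example 4, let $n\lambda\to0$ and $n\lambda^{1/r}\to\infty$. The design above satisfies the assumptions of Theorem 4.2 with $\eta_0=0$, and for some $c>0$,*

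$$\liminf_{n\to\infty}\mathrm{Prob}\{K(\eta_0,\hat\eta)\ge cn^{-1}(\epsilon_n/\lambda)^{1/2}\}\ge e^{-1}.$$

Thus, for every $r>2$, (4.15) has the exact worst-case order for $\hat\eta$ throughout the range in which its second term dominates.

## 6. Remarks

Theorem 4.1 holds for all allowed $\lambda$ on a single event. It therefore applies at a value chosen from the data, provided that $\Gamma\le c$ at that value. It does not assert that any particular selection rule finds a good value.

The losses in Theorems 4.1 and 4.2 are weighted by the observed exposure, since a sequential design need not have a population counterpart. The population losses are obtained only in Theorem 4.3, under one of its three conditions. The constant in the oracle inequality exceeds one, so the result is informative when the approximation error is small.

We do not know whether the factor $\log n$ in case (a) can be removed, or whether the second term of (4.15) is needed for the spline spaces of Examples 1 and 2. Estimates built from a subset of the event positions, as in Du and Gu (2006), are not treated here.

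## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Adv. Neural Inf. Process. Syst.* **24**.

Akhavan, A., Shidani, A., Ayoub, A. and Janz, D. (2025). Bernstein-type dimension-free concentration for self-normalised martingales. arXiv:2507.20982.

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes.* Springer, New York.

Antoniadis, A. (1989). A penalty method for nonparametric estimation of the intensity function of a counting process. *Ann. Inst. Statist. Math.* **41**, 781-807.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37**, 1034-1054.

Birman, M. Š. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* **2**, 295-317.

Carl, B. (1981). Entropy numbers of diagonal operators with an application to eigenvalue problems. *J. Approx. Theory* **32**, 135-150.

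Clerico, E., Flynn, H., Kotłowski, W. and Neu, G. (2025). Confidence sequences for generalized linear models via regret analysis. arXiv:2504.16555.

Cox, D. D. and O'Sullivan, F. (1990). Asymptotic analysis of penalized likelihood and related estimators. *Ann. Statist.* **18**, 1676-1695.

de la Peña, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* **32**, 1902-1933.

Du, P. and Gu, C. (2006). Penalized likelihood hazard estimation: Efficient approximation and Bayesian confidence intervals. *Statist. Probab. Lett.* **76**, 244-254.

Dũng, D., Temlyakov, V. and Ullrich, T. (2018). *Hyperbolic Cross Approximation.* Birkhäuser, Cham.

Gu, C. (1996). Penalized likelihood hazard estimation: A general procedure. *Statist. Sinica* **6**, 861-876.

Gu, C. (2013). *Smoothing Spline ANOVA Models*, 2nd edition. Springer, New York.

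Huang, J. Z. and Su, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: Rates of convergence. *Ann. Statist.* **49**, 3383-3407.

Kalogridis, I. (2026). Generalized nonparametric regression in reproducing kernel Hilbert spaces: Consistency and rates of convergence. arXiv:2606.22993.

Langford, J. and Shawe-Taylor, J. (2002). PAC-Bayes & margins. *Adv. Neural Inf. Process. Syst.* **15**.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *Proc. 36th Conference on Learning Theory.*

Lin, Y. (2000). Tensor product space ANOVA models. *Ann. Statist.* **28**, 734-755.

Marteau-Ferey, U., Ostrovskii, D., Bach, F. and Rudi, A. (2019). Beyond least-squares: Fast rates for regularized empirical risk minimization through self-concordance. *Proc. 32nd Conference on Learning Theory.*

Metelli, A. M., Drago, S. and Mussi, M. (2025). Generalized kernelized bandits: A novel self-normalized Bernstein-like dimension-free inequality and regret bounds. arXiv:2508.01681.

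Seeger, M. W., Kakade, S. M. and Foster, D. P. (2008). Information consistency of nonparametric Gaussian process methods. *IEEE Trans. Inform. Theory* **54**, 2376-2382.

Steinwart, I., Hush, D. and Scovel, C. (2009). Optimal rates for regularized least squares regression. *Proc. 22nd Conference on Learning Theory.*

Underwood, W. G., Reeve, H. W. J., Feng, O. Y., Lambert, S. A., Mukherjee, B. and Samworth, R. J. (2025). Upgrading survival models with CARE. arXiv:2506.23870.

van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* **23**, 1779-1801.

van de Geer, S. (2000). *Empirical Processes in M-Estimation.* Cambridge University Press.
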